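# The Detection Boundary of Conditional Independence Tests for Mixed Data That Are Valid for Every Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local permutation schemes calibrate tests of Conditional Independence (CI) in mixed discrete-continuous data. Huegle, Hagedorn and Schlosser state that their nearest-neighbor scheme is asymptotically valid for every test statistic. We show that this fails for an analytic null distribution, and we determine how much power such statistic-free validity permits. Let the law of $X$ given $Z$ be $s$-Hölder in the $d$ continuous coordinates of $Z$. For every $s>0$ and every $d$, we construct permutation schemes whose excess type I error is polynomially small, uniformly over null distributions and statistics. They detect conditional mutual information $n^{-b}$ for every $b$ below an explicit exponent $\beta$. For $b>\beta$, no valid scheme that resamples $X$ from the observed $X$ and $Z$ has non-trivial worst-case power, even with an oracle statistic. For finite-valued $X$, the exponent has up to four regimes below the parametric value $1$. For continuous $X$, it saturates at $s=1$.

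**Keywords:** Non-Parametric CI Testing · Permutation Tests · Mixed Data · Minimax Rates

## 1 Introduction

Resampling separates the calibration of a CI test from the choice of its statistic (Sect. 1.1). For continuous conditioning variables, this separation has a cost (Sect. 1.2), whose exponent we determine (Sect. 1.3).

### 1.1 Resampling in Conditional Independence Testing

Constraint-based causal discovery reconstructs a graph from decisions about hypotheses $X\perp\!\!\!\perp Y\mid Z$ [18]. Statistics suited to mixed data, such as nearest-neighbor estimates of the Conditional Mutual Information (CMI), rarely have a known null distribution. Hence, they are compared with their values on copies of the data in which $X$ is shuffled among samples with similar $Z$.

The test `mCMIkNN` of Huegle, Hagedorn and Schlosser [9] has this form. Their Theorem 1 asserts pointwise asymptotic type I error control, and is said to hold for any statistic. Their Theorem 2 asserts consistency against fixed alternatives. They do not obtain finite-sample bounds.

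### 1.2 Challenges of Statistic-Free Validity

Samples with similar $Z$ are only approximately exchangeable. Each exchange introduces a small bias, and a statistic can add these biases up. A scheme that moves too many samples is therefore invalid, while one that moves too few cannot detect weak dependence. The question is how many samples can be moved when the moves are chosen as well as possible.

### 1.3 Contribution and Structure

For $1<s<d/2$, put
$$\beta_1=\frac{1}{d+2}\Big(4+\frac{2d(s-1)}{2s+d}\Big),\qquad \beta_2=\frac4{d+4-2s},\qquad \beta_3=\frac{2s}d,$$
and define
$$\beta(s)=\begin{cases}4s/(d+2s),& s\le1,\ s<d/2,\\ \max\{\beta_1,\beta_2,\beta_3\},&1<s<d/2,\\ 1,&s\ge d/2.\end{cases}\tag{1}$$
Let $\beta=\beta(s)$ if $X$ ranges over a finite set, and $\beta=\beta(s\wedge1)$ otherwise. We prove the following.

- The scheme of [9] is not valid for every statistic when $d\ge2$ (Prop. 1).
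- A new scheme, `BalSwap`, is valid for every statistic, with a finite-sample bound that holds for every law of $Z$ (Thm. 1).
- It detects CMI $n^{-b}$ for every $b<\beta$, and yields a test that is consistent against all fixed alternatives in the model (Thm. 2).
- No resampling scheme, whether or not it uses permutations, has a larger exponent (Thm. 3).

Section 2 states the problem, and Sect. 3 revisits [9]. Sections 4 and 5 contain the upper and lower bounds, and Sect. 6 lists limitations. The longer proofs are in Appendices A–C.

## 2 Statistic-Free Conditional Independence Testing Problem

We fix the model (Sect. 2.1), recall why it needs regularity (Sect. 2.2), and discuss the closest results (Sect. 2.3).

### 2.1 Problem Description

We observe $n$ i.i.d. samples of $(X,Y,Z)\sim P$, collected in vectors $\mathbf X,\mathbf Y,\mathbf Z$. The spaces $\mathcal X$ and $\mathcal Y$ are standard Borel with at least two points. Further, $\mathcal Z=B\times[0,1]^d$ with $d\ge1$, where the finite set $B$ holds the discrete coordinates. Distances and derivatives refer to the continuous coordinates.

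A function has $s$-Hölder norm at most $L$ if its partial derivatives of order less than $s$ are bounded by $L$, and those of order $\lceil s\rceil-1$ are $(s-\lceil s\rceil+1)$-Hölder with constant $L$. Fix $s,L>0$ and $L_1>1$. We use the following assumptions.

**(S)** $P_{X|Z=z}(dx)=e^{\ell(x,z)}\mu(dx)$, where $\ell(x,\cdot)$ has $s$-Hölder norm at most $L$ for every $x$ and every label in $B$. The probability measure $\mu$ is uniform if $\mathcal X$ is finite, and arbitrary otherwise.

**(D)** The density of $Z$ with respect to the uniform law on $\mathcal Z$ lies in $[1/L_1,L_1]$.

**(R)** The ratio $\varphi=dP_{XY|Z}/d(P_{X|Z}\times P_{Y|Z})$ exists and is at most $L_1$.

Validity will need only (S). No regularity in $x$ is assumed, and none on $P_{Y|Z}$. Assumption (R) corresponds to (A1) of [9]. Under (R), the local CMI is $I(z)=\mathbb E[\log\varphi(X,Y,Z)\mid Z=z]$, and its mean is $I(X;Y|Z)$.

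A *resampling scheme* is any Markov kernel that maps $(\mathbf X,\mathbf Z)$ to copies $\mathbf X^{(1)},\dots,\mathbf X^{(M)}\in\mathcal X^n$. As in [3,4,9,16], it does not use $\mathbf Y$. A measurable real statistic $T$ gives the p-value
$$p_T=\frac{1+\sum_{j=1}^M\mathbb 1\{T(\mathbf X^{(j)},\mathbf Y,\mathbf Z)\ge T(\mathbf X,\mathbf Y,\mathbf Z)\}}{1+M}.$$
Let $\mathcal P_0$ be the set of laws satisfying (S) and $X\perp\!\!\!\perp Y\mid Z$. The worst-case size of the scheme is
$$\mathsf S_n(\alpha)=\sup_T\sup_{P\in\mathcal P_0}\mathbb P_P(p_T\le\alpha).$$
A sequence of schemes is *statistic-free valid* if $\sup_{\alpha\ge0}(\mathsf S_n(\alpha)-\alpha)\to0$.

### 2.2 Known Limits of CI Testing

Shah and Peters [17] showed that uniform level over all continuous null laws leaves only trivial power. Sutherland [21] showed that even pointwise asymptotic level is incompatible with consistency against all alternatives of bounded density. Some restriction such as (S) is therefore needed.

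### 2.3 Related Work

**Local Permutations:** Runge [16] introduced nearest-neighbor permutations for the CMI statistic. Kim et al. [11] analyzed permutations within fixed bins, and related their power to the minimax rates of Neykov et al. [13]. Alur et al. [1] swap a small number of closest pairs.

The closest recent result is that of Chen, Hore and Barber [6]. For statistics that are invariant under reordering within bins, they bound the excess type I error by a sum of products of within-bin total variation distances. Applied to the $m$ closest pairs under Lipschitz conditions, their bound permits $m=o(n^{4/(d+2)})$. It does not improve with higher smoothness. Our upper bound for $s\le1$ is a calculation of this familiar kind. The new parts are the exponents for $s>1$ and the lower bound over all schemes.

**Estimated Conditional Laws:** The conditional randomization and permutation tests [3,4] allow any statistic, given a sufficiently accurate model of $P_{X|Z}$. Pimentel and Huang [14] use estimated odds within matched sets. We use their idea in the regime $\beta_1$, and the total variation argument of [3] in Thm. 1.

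**Conditioning on Balance:** Rosenbaum [15] restricts permutations so as to preserve a sufficient statistic. Barber and Janson [2] obtain approximately exchangeable copies in parametric models by conditioning on an approximately sufficient statistic. Our moves in the regimes $\beta_2$ and $\beta_3$ nearly preserve local moments. We find them by the differencing method of Karmarkar and Karp [10], used for vectors by Turner et al. [22].

## 3 Background: KNN-Based Local Permutations

We describe the scheme of [9] (Sect. 3.1) and show that it has to be changed (Sect. 3.2).

### 3.1 The Permutation Scheme

For continuous $Z$, let $N_i$ contain the indices of the $k$ nearest neighbors of $Z_i$ in the maximum norm. Algorithm 2 of [9] draws independent uniform permutations $\pi^i$ of the sets $N_i$. It returns the copy $(X_{\pi(i)})_i$, where $\pi=\pi^1\circ\dots\circ\pi^n$. Its assumption (A4) is that $k\to\infty$ and $k/n\to0$.

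### 3.2 Failure of Statistic-Free Validity

**Proposition 1 (Invalidity of the kNN Scheme).** *Let $d\ge2$, fix $M$, and assume (A4). There are a null law with analytic $P_{X|Z}$, satisfying (A1) and (A2) of [9], and statistics $T$ such that $\mathbb P(p_T=1/(M+1))\to1$.*

*Proof.* Let $Z$ be uniform on $[0,1]^d$. Given $Z=z$, let $X\in\{0,1\}^d$ have independent coordinates with means $(1+z_l)/3$. Let $Y$ be independent of $(X,Z)$. Then $\varphi=1$ and there are no atoms, which gives (A1) and (A2).

Take $T=\prod_iP(x_i\mid z_i)$. The Hellinger affinity of $P_{X|z}$ and $P_{X|z'}$ is at most $e^{-c\|z-z'\|_\infty^2}$. Apply Markov's inequality to the square root of the ratio of the two values of $T$. Given $(\mathbf Z,\pi)$, a copy then reaches the observed value with probability at most $e^{-cW}$, where $W=\sum_i\|Z_{\pi(i)}-Z_i\|_\infty^2$. It remains to show that $W\to\infty$ in probability.

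Almost surely, each index $i$ lies in at most $2^dk$ of the sets $N_j$, by Stone's argument [19]. Indeed, among $k+1$ points in one open orthant at $Z_i$, the farthest is closer to each of the others than to $Z_i$. Hence, at least $n/2^d$ indices lie in some $N_j$.

For such an index $i$, we have $\max_j\mathbb P(\pi(i)=j\mid\mathbf Z)\le1/k$. This is because the first local permutation acting on $i$ spreads it uniformly over $k$ places, and later ones only average probabilities.

Put $t=(\sqrt k/n)^{1/d}$. The expected number of these indices with $\|Z_{\pi(i)}-Z_i\|_\infty\le t$ is at most $(n+n^2(2t)^d)/k=o(n)$. With probability tending to one, $W\ge2^{-d-1}n^{1-2/d}k^{1/d}$, which diverges. □

This refutes the claim for arbitrary statistics. It makes no assertion about the particular CMI estimator used in [9].

## 4 BalSwap: Statistic-Free CI Testing by Balanced Swaps

We explain the moves (Sect. 4.1), give the algorithm (Sect. 4.2) and its guarantees (Sect. 4.3), and apply it to causal discovery (Sect. 4.4).

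### 4.1 Introduction to Balanced Swaps

A *group* $G$ is a union of disjoint index pairs, with signs $\sigma_i=\pm1$ that are opposite within each pair. A configuration $x_G$ is *active* if it has one value $x^+$ on all positive indices and one value $x^-$ on all negative indices. A single pair is always active.

Let $x_G^*$ be obtained by exchanging the two values if $x_G$ is active, and let $x_G^*=x_G$ otherwise. For active $x_G$, the log-odds of $x_G$ against $x_G^*$ are
$$\Lambda_G=\sum_{i\in G}\sigma_i\big(\ell(x^+,Z_i)-\ell(x^-,Z_i)\big).\tag{2}$$
We can randomize $m$ groups if their log-odds are known up to $o(m^{-1/2})$. This can be achieved by using very close pairs, by estimating $\ell$, or by combining pairs whose contributions to (2) cancel.

### 4.2 Algorithm for Balanced Swaps

Fix $0<b<\beta$ and put $m=\lfloor n^b\rfloor$. Choose $0<\zeta<\min(b,1-b)/2$ small enough for Lemma 1 in Appendix A. Use the first applicable variant in the table.

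| Variant | Case | $\gamma$ | Extra step |
|---|---|---|---|
| P | $s\le1$ or $\mathcal X$ infinite | $b+\zeta$ | none |
| E | $s<d/2$ and $\beta=\beta_1$ | $b+\zeta$ | estimate |
| B1 | $s<d/2$ and $\beta=\beta_2$ | $b+\zeta$ | merge |
| B2 | otherwise | $1$ | merge |

Let $r$, $h$ and $h_0$ be the largest powers of two not exceeding $n^{-(2-\gamma)/d}$, $n^{-(\gamma-2\zeta)/d}$ and $n^{-1/(2s+d)}$, respectively. A *cell* is a label in $B$ together with a dyadic cube. Write $u_i\in[0,1]^d$ for the position of $Z_i$ after rescaling the cell under consideration to the unit cube.

**Algorithm 1.** `BalSwap`

**Input:** $(\mathbf X,\mathbf Z)$ and parameters $s,b,\zeta,M$. **Output:** $M$ permuted copies of $\mathbf X$.

1. *Pair.* Reserve the first $\lfloor n/2\rfloor$ samples for training. Every cell of side $r$ containing exactly two of the other samples gives a group. Set $\hat\ell=0$.
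2. *Estimate (variant E).* In each cell of side $h_0$, regress $\mathbb 1\{X_i=x\}$ on the monomials $u_i^a$, $|a|<s$, by least squares on the training samples. Call the fit $\hat p(x\mid z)$ and set $\hat\ell=\log\max(\hat p,1/n)$. Discard the groups in the cell if it has more than $nh_0^d\log n$ training samples, or if its unnormalized Gram matrix has an eigenvalue below $nh_0^d/\log n$.
3. *Merge (variants B1 and B2).* For a group in a cell of side $h$, let
$$v(G)=\frac hr\Big(\sum_{i\in G}\sigma_iu_i^a\Big)_{1\le|a|<s}\in\mathbb R^D.$$
For $t=1,\dots,R$, where $R=\lceil Ds/\zeta\rceil$, sort the groups of each cell into buckets by placing $v(G)$ in a grid of side $sn^{-t\zeta/D}$. Match the groups in each bucket two by two, and discard a leftover. Replace each matched couple by its union, reversing the signs of the second group.
4. *Thin.* Keep the $m$ groups whose least indices are smallest, or all groups if there are fewer.
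5. *Swap.* Independently for each copy and each active group, replace $X_G$ by $X_G^*$ with probability $1/(1+e^{\hat\Lambda_G})$. Here, $\hat\Lambda_G$ is (2) with $\hat\ell$ in place of $\ell$.

Signs and matchings are chosen by the lexicographic order of the positions $Z_i$, using indices only to break ties. Thus, the groups depend only on $\mathbf Z$ and have a common bounded size. For fixed parameters $s,b,\zeta$, the running time is $\mathcal O(n\log n+Mn)$.

### 4.3 Properties of BalSwap

**Theorem 1 (Validity: Uniform Type I Error Control).** *There are $C,\eta>0$ such that, for all $n$, $M$, $\alpha$, all statistics $T$ and all $P\in\mathcal P_0$,*
$$\mathbb P_P(p_T\le\alpha\mid\mathbf Z)\le\alpha+Cn^{-\eta}\quad\text{almost surely}.$$
*The constants depend only on $s,L,d,|B|,b,\zeta$, and on $|\mathcal X|$ if it is finite.*

The proof compares the true and the working log-odds group by group, see Appendix A. The law of $Z$ may have atoms or singular parts.

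**Theorem 2 (Power: Uniform Type II Error Control).** *Assume (S) and (D). Fix $M$ and $\rho>0$, and let $n^b\delta_n^2\to\infty$. Then $\mathbb P_P(p_T=1/(M+1))\to1$ in each of the following senses.*

*(i) The convergence is uniform over laws with (R) and $P(I(Z)\ge\delta_n^2)\ge\rho$, for the likelihood ratio statistic $T=\prod_i\varphi(x_i,y_i,z_i)$.*

*(ii) Let $|f|,|g|\le1$ and $T=\sum_if(x_i)g(y_i,z_i)$. Put $\bar g(x,z)=\mathbb E[g(Y,Z)\mid X=x,Z=z]$. The convergence is uniform over laws with*
$$(f(x)-f(x'))(\bar g(x,z)-\bar g(x',z))\ge0\quad\text{for all }x,x',z,$$
*and $P\big(\operatorname{Cov}(f(X),g(Y,Z)\mid Z)\ge\delta_n\big)\ge\rho$.*

*(iii) There is one sequence of statistics for which the convergence holds under every fixed law with $X\not\perp\!\!\!\perp Y\mid Z$. Here, $M$ may also vary, subject to $M\le n$.*

Part (i) gives the power available to the best statistic. Part (ii) attains the same rate on monotone alternatives with a statistic that does not depend on $P$. Part (iii) is the counterpart of Theorem 2 in [9], and does not need (R). All three follow by showing that order $m$ groups meet the region of dependence, see Appendix B.

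### 4.4 BalSwap-Based Causal Discovery

**Corollary 1 (Consistency of the PC Algorithm).** *Consider finitely many variables, each finite-valued or $[0,1]$-valued. Suppose their joint log-density is bounded and $s$-Hölder for some $s\in(0,1]$, and that their law is Markov and faithful to a directed acyclic graph. Run the PC algorithm with the test of Thm. 2(iii) at level $1/(M_n+1)$, where $M_n\to\infty$ and $M_n\le n$. It returns the true Markov equivalence class with probability tending to one.*

*Proof.* Add an independent uniform coordinate to any conditioning set without a continuous variable. Marginal log-densities are again bounded and $s$-Hölder, so (S) and (D) hold for every test. By Thms. 1 and 2(iii), all of the finitely many decisions are correct with probability tending to one. Given correct decisions, PC returns the true class [18]. □

## 5 Optimality

We now show that no other scheme improves the exponent.

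**Theorem 3 (Optimality: Power Is Bounded by Worst-Case Size).** *Let $b>\beta$. There is a sequence $\xi_n\to0$ with the following property. For all large $n$, every $M$, every resampling scheme and every $\alpha$, there is a law $P$ satisfying (S), (D) and (R), with $I(z)\ge n^{-b}$ for all $z$, such that*
$$\sup_T\mathbb P_P(p_T\le\alpha)\le\mathsf S_n(\alpha+\xi_n)+\xi_n.$$
*Under this law, $Y$ takes two values, coded as $\pm1$. Moreover, $\mathbb E[Y\mid X,Z]=\delta f(X)$ for some $\delta>0$ and a fixed $f:\mathcal X\to\{\pm1\}$, and $\operatorname{Cov}(f(X),Y\mid Z)\ge n^{-b/2}$.*

The proof draws $P_{X|Z}$ from a multiscale prior. A geometric lemma shows that no set of substantially more than $n^\beta$ changes can cancel at all scales. A statistic can therefore recognize copies with many changes, while copies with few changes reveal almost nothing about the dependence. The details are in Appendix C.

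Together, Thms. 1–3 give the main result.

**Corollary 2 (Detection Boundary).** *Fix $\alpha\in(0,1)$ and $\rho\in(0,1]$. Let $\mathcal P_1(\tau)$ be the set of laws satisfying (S), (D), (R) and $P(I(Z)\ge\tau)\ge\rho$. If $0<b<\beta$, some statistic-free valid scheme satisfies*
$$\inf_{P\in\mathcal P_1(n^{-b})}\sup_T\mathbb P_P(p_T\le\alpha)\to1.$$
*If $b>\beta$, the limit superior of this quantity is at most $\alpha$ for every statistic-free valid scheme.*

*Proof.* For the first claim, run Algorithm 1 with an exponent in $(b,\beta)$ and $M\ge1/\alpha$. The second claim is immediate from Thm. 3. □

For example, all regimes occur for finite $\mathcal X$ and $d=5$.

| $s$ | $(0,1]$ | $[1,25/18]$ | $[25/18,2]$ | $[2,5/2]$ | $\ge5/2$ |
|---|---|---|---|---|---|
| $\beta$ | $\frac{4s}{5+2s}$ | $\frac{18s+10}{7(2s+5)}$ | $\frac4{9-2s}$ | $\frac{2s}5$ | $1$ |

The pair bound discussed in Sect. 2.3 stays at $4/7$ for all $s\ge1$.

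## 6 Conclusion

Validity for every statistic is attainable in every dimension under any positive smoothness. The weakest dependence that remains detectable has CMI $n^{-\beta+o(1)}$.

The results determine the exponent and leave subpolynomial factors open. The scheme needs $s$ as an input, and its power guarantees use (D). Merged groups are active with a constant but very small probability, so variants B1 and B2 establish the rate without being practical procedures. For continuous $X$, additional smoothness in $x$ defines a smaller model, which we do not treat.

## Appendix A: Proof of Theorem 1

Throughout the appendices, $c$ and $C$ are positive constants that depend only on the fixed parameters, and $n$ is large. In Thm. 1, small $n$ are covered by increasing $C$.

**Lemma 1 (Accuracy of the Log-Odds).** *Assume (S), and let $\zeta$ be small enough in terms of $s,d,b$. There is an event $\mathcal E$, determined by $\mathbf Z$ and the training values of $X$, with $\mathbb P(\mathcal E\mid\mathbf Z)\ge1-C/n$. On $\mathcal E$, we have $|\Lambda_G-\hat\Lambda_G|\le\varepsilon_n$ for all groups and all active configurations, where $\sqrt m\,\varepsilon_n\le Cn^{-\eta}$ for some $\eta>0$.*

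*Proof.* *Variant P.* By (S), we can take $\varepsilon_n=Cr^{s\wedge1}$.

*Variant E.* This is the usual local polynomial calculation, cf. [20]. On a retained cell, $p(x\mid\cdot)=e^{\ell(x,\cdot)}/|\mathcal X|$ differs from its Taylor polynomial by at most $Ch_0^s$. By the two conditions in step 2, this changes the fitted coefficients by at most $Ch_0^s\log^2n$.

By Hoeffding's inequality, the inner products of the regression noise with the monomials are at most $C(nh_0^d)^{1/2}\log n$ in all retained cells, with conditional probability at least $1-C/n$. Call this event $\mathcal E$. On $\mathcal E$, the noise changes the coefficients by at most $C(nh_0^d)^{-1/2}\log^2n\le Ch_0^s\log^2n$.

Hence, $|\hat p-p|\le Ch_0^s\log^2n$ and $\|\nabla(\hat p-p)\|\le Ch_0^{s-1}\log^2n$ on each retained cell. Since $p$ is bounded below, the gradient bound carries over to $\hat\ell-\ell$. Each pair lies in one cell, so we can take $\varepsilon_n=Crh_0^{s-1}\log^2n$.

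*Variants B1 and B2.* Initially, $\|v(G)\|_\infty\le s$. Merging subtracts two vectors in the same bucket, so $\|v(G)\|_\infty\le sn^{-t\zeta/D}$ after round $t$. After the last round, this is at most $sn^{-s}$.

Expand $\ell(x^+,\cdot)-\ell(x^-,\cdot)$ at the lower corner of the cell of side $h$. The constant term cancels in (2), and the other polynomial terms contribute at most $Crn^{-s}$. The remainder has gradient at most $Ch^{s-1}$, so each of the $2^R$ pairs contributes at most $Crh^{s-1}$. Thus, we can take $\varepsilon_n=Crh^{s-1}$.

*Exponents.* At $\zeta=0$, the exponent of $n$ in $m\varepsilon_n^2$ is negative in the four variants if, respectively,
$$b<\frac{2(s\wedge1)(2-b)}d,\quad b<\frac{2(2-b)}d+\frac{2(s-1)}{2s+d},\quad b<\frac{2(2-b)+2(s-1)b}d,\quad b<\frac{2s}d.$$
These conditions are equivalent to $b<4(s\wedge1)/(d+2(s\wedge1))$, $b<\beta_1$, $b<\beta_2$ and $b<2s/d$. The relevant one follows from $b<\beta$. The exponent remains negative for small $\zeta$. □

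*Proof of Theorem 1.* Condition on $\mathbf Y$, $\mathbf Z$, all values of $X$ outside the groups, and the unordered sets $\{X_G,X_G^*\}$. Under the null hypothesis, the groups with $X_G\ne X_G^*$ have independent binary states with log-odds $\Lambda_G$. The copies are independent draws from the product law with log-odds $\hat\Lambda_G$, whatever the observed states are.

Two Bernoulli laws whose log-odds differ by $\Delta$ have Kullback–Leibler divergence at most $\Delta^2/8$. On $\mathcal E$, Pinsker's inequality therefore bounds the total variation distance between the two product laws by $\sqrt m\,\varepsilon_n/4$.

If the observed states were drawn from the law of the copies, all $M+1$ vectors would be exchangeable, and $p_T\le\alpha$ would have probability at most $\alpha$. Hence,
$$\mathbb P(p_T\le\alpha\mid\mathbf Z)\le\alpha+\sqrt m\,\varepsilon_n/4+C/n.\qquad\square$$

## Appendix B: Proof of Theorem 2

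A group *meets* a set $E\subseteq\mathcal Z$ if it contains an index $i$ with $Z_i\in E$.

**Lemma 2 (Coverage).** *Assume (D). Uniformly over sets $E$ with $P(Z\in E)\ge\rho$, at least $cm$ kept groups meet $E$ with probability tending to one. Moreover, there are events $\Omega_n$ with probability tending to one such that, for every $w\ge0$,*
$$\mathbb E\Big[\mathbb 1_{\Omega_n}\sum_{G\text{ kept}}\sum_{i\in G}w(Z_i)\Big]\le Cm\,\mathbb Ew(Z).\tag{3}$$

*Proof.* Let $n'=\lceil n/2\rceil$. A cell $Q$ of side $r$ has $P_Z(Q)\asymp r^d\asymp n^{\gamma-2}\le1/n$. The expected number of pairs meeting $E$ is at least
$$\sum_Q\binom{n'}2P_Z(Q\cap E)P_Z(Q)(1-P_Z(Q))^{n'-2}\ge cn^\gamma.$$
The expected total number of pairs is at most $Cn^\gamma$.

Redrawing one sample changes either count by at most two, and does so with probability at most $Cnr^d$. By the Efron–Stein inequality, both variances are at most $Cn^\gamma$. Thus, both counts are of order $n^\gamma$ with probability tending to one.

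In step 2, the expected Gram matrices dominate $cnh_0^d$ times the identity, and the expected counts are at most $Cnh_0^d$. As $nh_0^d$ grows polynomially, Bernstein's inequality shows that no cell is discarded, with probability tending to one. In each round of step 3, there are at most $Cn^{\gamma-2\zeta}$ cells, each with at most $4^Dn^\zeta$ occupied buckets. Only $\mathcal O(n^{\gamma-\zeta})$ pairs are therefore lost.

Hence, with probability tending to one, at least $cn^\gamma\ge m$ groups reach step 4, and a fraction at least $c$ of them meet $E$. Let $\Omega_n$ be the first of these two events. Given the training data and the unordered remaining positions, the indices are assigned uniformly at random. The groups have equal size, so step 4 selects a uniformly random $m$-subset. Chebyshev's inequality gives the first claim.

Finally, given $Z_i$, index $i$ lies in a pair with probability at most $Cn^{\gamma-1}$. On $\Omega_n$, each group is kept with conditional probability at most $Cmn^{-\gamma}$. This gives (3). □

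Now condition on $\mathbf Z$ and the training data. Assume that $\mathcal E$ holds and that at least $cm$ groups meet the set $E$ specified in each part below. Let $\mathbf X'$ be one copy. The vectors $(X_G,X'_G,Y_G)$ are independent across groups.

By (S), $|\Lambda_G|\le Cr^{s\wedge1}$, so all swap probabilities are $1/2+o(1)$. Moreover, for $i\in G$,
$$\text{the laws of }(X_i,X_i^*)\text{ and }(X_i,X_i')\text{ both dominate }c\,P_{X|Z_i}\times P_{X|Z_i}.\tag{4}$$
For pairs, this holds because all conditional densities lie in $[e^{-L},e^L]$. For larger groups, $\mathcal X$ is finite and every configuration has probability at least $c$.

*Proof of (i).* Let $E=\{I\ge\delta_n^2\}$. Choose a version of $\varphi$ that is a probability density in $y$ for all $(x,z)$, and put
$$\mathsf H(x,x',z)=1-\int\sqrt{\varphi(x,y,z)\varphi(x',y,z)}\,P_{Y|z}(dy).$$
By Jensen's inequality, $\int\sqrt{\varphi(x',y,z)}\,P_{X|z}(dx')\le1$. Therefore,
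$$\iint\mathsf H\,dP_{X|z}\,dP_{X|z}\ge\frac12\iint(\sqrt\varphi-1)^2\,dP_{X|z}\,dP_{Y|z}\ge\frac{I(z)}{2(1+\sqrt{L_1})^2},$$
where the last step uses $I(z)\le\iint(\varphi-1)^2\,dP_{X|z}\,dP_{Y|z}$.

Given also $(\mathbf X,\mathbf X')$, apply Markov's inequality to the square root of the ratio of the two values of $T$. The copy reaches the observed value with probability at most $\prod_i(1-\mathsf H(X_i,X_i',Z_i))$. Keep one factor with $Z_i\in E$ from each group meeting $E$. By (4) and independence, the expectation of the product is at most $e^{-cm\delta_n^2}\to0$. A union bound over the copies finishes the proof. □

*Proof of (ii).* Let $E$ be the set on which the conditional covariance is at least $\delta_n$. The observed statistic minus that of the copy is $\sum_GV_G$, where
$$V_G=\sum_{i\in G}(f(X_i)-f(X_i'))g(Y_i,Z_i).$$
The comparison of log-odds in Appendix A, without conditioning on $\mathbf Y$, does not use the null hypothesis. It shows that the law of $(X_G,X_G')$ is within $C\varepsilon_n$ of an exchangeable law in total variation. Hence,
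$$\mathbb EV_G\ge\frac12\sum_{i\in G}\mathbb E\big[(f(X_i)-f(X_i'))(\bar g(X_i,Z_i)-\bar g(X_i',Z_i))\big]-C\varepsilon_n.$$
Each summand is non-negative. By (4), it is at least $c\delta_n$ if $Z_i\in E$. Since $\varepsilon_n=o(\delta_n)$, the sum $\sum_GV_G$ has mean at least $cm\delta_n$ and variance at most $Cm$. It is therefore non-positive with probability at most $C/(m\delta_n^2)\to0$. □

*Proof of (iii).* Let $t_1,t_2,\dots$ enumerate the simple functions with rational values in $[-1,1]$ over a countable algebra generating the $\sigma$-field of $\mathcal X\times\mathcal Y\times\mathcal Z$. Define
$$W(t;\mathbf x)=\frac1m\sum_G\sum_{i\in G}\big(t(x_i,Y_i,Z_i)-t(x_i^*,Y_i,Z_i)\big),\qquad T=\sum_l2^{-l}|W(t_l;\mathbf x)|.$$
In a copy, the group terms change sign independently with probabilities $1/2+o(1)$. Given the data, $T$ thus has mean $o(1)$ on a copy. By the bounded differences inequality, it exceeds a fixed $\theta>0$ with probability at most $e^{-c\theta^2m}$. The maximum over at most $n$ copies therefore tends to zero in probability.

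For the observed data, take a countable generating $\pi$-system $(A_l)_{l\ge1}$ of $\mathcal Y$. Put $g(y)=(2^{-l/2}\mathbb 1_{A_l}(y))_l$, $\bar g(x,z)=\mathbb E[g(Y)\mid x,z]$, and $t_*=\langle\bar g(x,z),g(y)\rangle$. Under dependence, $\bar g(X,Z)$ is not almost surely a function of $Z$. Its total conditional variance is thus bounded below on some set $E$ of positive probability.

The laws of $X_G$ and $X_G^*$ differ by $o(1)$ in total variation. Symmetrizing as in (ii), the conditional mean of $W(t_*;\mathbf X)$ is
$$\frac1{2m}\sum_G\sum_{i\in G}\mathbb E\|\bar g(X_i,Z_i)-\bar g(X_i^*,Z_i)\|^2+o(1).$$
Its conditional variance is at most $C/m$. By (4), there is $c_P>0$ with $W(t_*;\mathbf X)\ge c_P$ with probability tending to one.

Given $\mathbf Z$, the law of $(X_i^*,Y_i)$ is at most $C(P_{XY|Z_i}+P_{X|Z_i}\times P_{Y|Z_i})$. By (3),
$$\mathbb E\big[\mathbb 1_{\Omega_n}|W(t_l;\mathbf X)-W(t_*;\mathbf X)|\big]\le C\|t_l-t_*\|_{L^1(P+P_{X|Z}P_{YZ})}.$$
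The right side can be made arbitrarily small by the choice of $l$. For every $\epsilon>0$, there is thus an $l$ such that the observed $T$ is at least $2^{-l-1}c_P$ with probability at least $1-\epsilon-o(1)$. This proves the claim. □

## Appendix C: Proof of Theorem 3

Let $Z$ be uniform. Nothing below depends on its label, so we identify $Z_i$ with its continuous part. Choose $b_0\in(\beta,b)$, with $b_0<1$ if $\beta<1$. In this appendix, $m=n^{b_0}$.

### C.1 Large Signed Sets Cannot Cancel

**Lemma 3 (Multiscale Imbalance).** *Let $\beta(s)<b_0<1$. There are $\eta>0$ and maps $\Psi:[0,1]^d\to\mathbb R^N$, with $N\le n^C$, such that:*

*(a) $\langle\omega,\Psi\rangle$ has $s$-Hölder norm at most $C\|\omega\|_\infty$ for all $\omega\in\mathbb R^N$.*

*(b) $\mathbb E\|\sum_i\Psi(Z_i)\Psi(Z_i)^\top\|_{\rm op}\le C\log n$.*

*(c) With probability tending to one, $\|\sum_{i\in\mathcal I}\sigma_i\Psi(Z_i)\|_2>n^\eta$ for all index sets with $|\mathcal I|\ge m$ and all signs $\sigma_i=\pm1$.*

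*Proof.* **Step 1: Scales.** Put $\kappa=n^{2\eta}m^{-1/2}$. Let $h_1$ be the smallest power of two with $h_1^s>\kappa$. If $s\le1$, use only this scale and set $J=1$.

If $s>1$, let $h_J$ be the largest power of two not exceeding $\min(m^{-1/d},n^{-1/(2s+d)})$. Since $2s/d<b_0<1$, we have $h_1<h_J$ for small $\eta$. Choose powers of two $h_1<\dots<h_J$ with $h_{j+1}/h_j\le n^\eta$ and with $J$ bounded in $n$.

Put $t_j=\kappa h_j^{1-s}$. If $\eta$ is small enough, there is $\epsilon>0$ such that
$$nh_1^d\le n^{-\epsilon},\qquad n^2t_J^d\le mn^{-\epsilon},\qquad n^2h_{j+1}^dt_j^d\le n^{-\epsilon}\quad(j<J).\tag{5}$$
It suffices to check strict inequalities between the exponents at $\eta=0$.

- The first inequality requires $b_0>2s/d$. This holds because $\beta(s)\ge2s/d$ for $s<d/2$.
- For $s\le1$, the second requires $2-b_0d/(2s)<b_0$, that is, $b_0>4s/(d+2s)$. For $s>1$, it requires
$$2-\frac{b_0d}2+(s-1)\max\Big(b_0,\frac d{2s+d}\Big)<b_0,$$
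which is equivalent to $b_0>\max(\beta_1,\beta_2)$.
- For the third, note that $n^2h_j^dt_j^d=n^2\kappa^dh_j^{d(2-s)}$ is monotone in $j$. At $j=1$, it has order $(nh_1^d)^2$. At $j=J$, it is at most $n^2t_J^d/m$. Both exponents are negative by the first two checks. Replacing $h_j^d$ by $h_{j+1}^d$ costs at most $n^{\eta d}$.

Fix an integer $K$ with $\epsilon(K+1)>1+d/(2s)$. Then fix an odd integer $q$ with $q\ge4dJ^2K^J$ for all large $n$.

**Step 2: Features.** We use shifted dyadic grids, cf. [5]. For each shift $(a/q)(1,\dots,1)$ with $0\le a<q$, take the nested grids of sides $h_1,\dots,h_J$. The *children* of a cube are the cubes of the next finer grid that it contains.

Let $\chi$ be a smooth function supported in $(0,1)^d$ and equal to one on $[1/(2q),1-1/(2q)]^d$. Call the rest of the unit cube its *margin*. For each grid cube meeting $[0,1]^d$, with side $h_j$ and rescaled coordinate $u$, include in $\Psi$ the $d+1$ functions
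$$h_j^s\chi(u)\,(1,u_1,\dots,u_d).$$
There are at most $Ch_1^{-d}\le Cn^{d/(2s)}$ cubes.

There are boundedly many grids, and the supports belonging to different cubes of one grid are disjoint. This gives (a). By the Cauchy–Schwarz inequality, the operator norm in (b) is at most $C\max_Qh_Q^{2s}\#\{i:Z_i\in Q\}$, where $h_Q$ is the side of $Q$. By Chernoff's bound, its mean is at most $C\max_jh_j^{2s}(nh_j^d+\log n)$. All scales are at most $n^{-1/(2s+d)}$, so (b) follows.

**Step 3: Admissible sets are rare.** Fix a shift. The *charge* of a signed index set is $\sum\sigma_i$, and its *moment* is $\sum\sigma_iZ_i$. Call a nonempty signed set *$j$-admissible* if it satisfies two conditions:

- its points lie in one cube of level $j$;
- for each $l\le j$, its part in every cube of level $l$ has charge zero and moment in $[-t_l,t_l]^d$.

Let $Q$ be a cube of level $j$, and let $A\subset\mathbb R^d$ be any axis-parallel cube of side $2t$. We claim that
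$$\mathbb E\,\#\{j\text{-admissible sets in }Q\text{ of size}\le K^J\text{ with moment in }A\}\le Cn^2h_j^dt^d.\tag{6}$$

For $j=1$, such a set has size $k\ge2$. There are at most $(2n)^k$ choices of indices and signs. The first $k-1$ points must lie in $Q$, and the last must then lie in a prescribed cube of side $2t$. The expected count for size $k$ is thus at most $(2n)^kh_1^{d(k-1)}(2t)^d$. Since $nh_1^d\le1$, this proves (6) for $j=1$.

Assume (6) at level $j$, and let $Q$ have level $j+1$. Summing (6) over the children of $Q$, the expected number of $j$-admissible sets of size at most $K^J$ in $Q$ is at most
$$\lambda_j:=Cn^2h_{j+1}^dt_j^d\le Cn^{-\epsilon}.$$
A $(j+1)$-admissible set is a union of some number $a\ge1$ of $j$-admissible sets in distinct children. Disjoint index sets have independent positions. Given the first $a-1$ sets, the moment of the last must lie in a prescribed translate of $A$. The expected count is therefore at most $\sum_{a\ge1}\lambda_j^{a-1}Cn^2h_{j+1}^dt^d$. This proves (6) by induction.

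We deduce that the following statements hold for all shifts, with probability tending to one.

1. Every cube of level 1 contains at most $K$ samples.
2. For each $j<J$, every cube of level $j+1$ has at most $K$ children that contain a $j$-admissible set.
3. At most $mn^{-\epsilon/2}$ cubes of level $J$ contain a $J$-admissible set.

To see this, first restrict attention to sets of size at most $K^J$. A given cube violates statement 1 with probability at most $(nh_1^d)^{K+1}$. It violates statement 2 with probability at most $\lambda_j^{K+1}$, again because disjoint index sets are independent. The choice of $K$ permits a union bound over all cubes. Statement 3 follows from (5), (6) and Markov's inequality. Finally, the restricted statements 1 and 2 imply by induction that every $j$-admissible set has size at most $K^j$. The size restriction can thus be dropped.

**Step 4: Counting.** Assume statements 1–3. Suppose that a signed set $\mathcal I$ with $|\mathcal I|\ge m$ violates (c).

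Because $q$ is odd, the grid hyperplanes of the $q$ shifts, in one direction and at level $j$, are distinct and equally spaced at distance $h_j/q$. For each level and direction, a point is therefore in the margin for at most one shift. Choose a shift for which at most $dJ|\mathcal I|/q$ pairs of a point of $\mathcal I$ and a level fall in a margin.

Call a cube *flawed* if its margin contains a point of $\mathcal I$, or if its $d+1$ coordinates of $\sum_{i\in\mathcal I}\sigma_i\Psi(Z_i)$ have norm greater than $\kappa$. The number of flawed cubes is at most
$$dJ|\mathcal I|/q+n^{2\eta}/\kappa^2=dJ|\mathcal I|/q+mn^{-2\eta}.$$
In an unflawed cube of level $j$, the charge of $\mathcal I$ is an integer of absolute value at most $\kappa h_j^{-s}<1$, hence zero. Its moment then lies in $[-t_j,t_j]^d$.

Call a cube *irregular* if it or one of its descendants is flawed. There are at most $J$ times as many irregular cubes as flawed ones. In a regular cube, the part of $\mathcal I$ is empty or admissible. By statement 3, regular cubes of level $J$ contain at most $K^Jmn^{-\epsilon/2}$ points of $\mathcal I$.

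Assign each remaining point to the smallest irregular cube containing it. Either this cube has level 1, or the point lies in one of its regular children. By statements 1 and 2, each irregular cube receives at most $K^J$ points. Thus,
$$|\mathcal I|\le K^Jmn^{-\epsilon/2}+JK^J\big(dJ|\mathcal I|/q+mn^{-2\eta}\big)\le|\mathcal I|/4+o(m).$$
This contradicts $|\mathcal I|\ge m$. □

### C.2 The Prior

Fix a nonconstant measurable $f:\mathcal X\to\{\pm1\}$. If $\mathcal X$ is infinite, choose $f$ with both level sets infinite, and let $\mu$ give each of them mass $1/2$. Call $\mathbf x\in\mathcal X^n$ *far* if $f(x_i)\ne f(X_i)$ for at least $m$ indices.

For a bounded map $F:\mathcal X\times[0,1]^d\to\mathbb R^N$, draw $\omega\sim\mathcal N(0,I_N)$ and let
$$P_{X|Z=z}(dx)=\exp\big(\langle\omega,F(x,z)\rangle-A_\omega(z)\big)\mu(dx),$$
where $A_\omega(z)$ is the normalizing constant. Put
$$S(\mathbf x)=\sum_iF(x_i,Z_i),\qquad H(\omega)=\sum_i\nabla^2_\omega A_\omega(Z_i).$$
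The $i$-th term of $H$ is the conditional covariance matrix of $F(X_i,Z_i)$ given $(\omega,Z_i)$. Call $\omega$ *typical* if $\|\omega\|_\infty\le\log n$. For $N\le n^C$, this fails with probability $o(n^{-a})$ for every $a$.

**Lemma 4 (Choice of the Prior).** *We can choose $F$ and $\mu$, with $N\le n^C$, such that (S) holds for typical $\omega$ and $\mathbb E\|H(\omega)\|_{\rm op}\le C\log n$. Moreover, for some $\eta'>0$, with probability tending to one,*
$$\|S(\mathbf x)-S(\mathbf X)\|_2\ge n^{\eta'}\quad\text{for all far }\mathbf x.\tag{7}$$

*Proof.* If $\beta=1$, then $m>n$ and no vector is far, so take $F=0$. Otherwise, put $a_n=(\log n)^{-2}$. In both constructions below, $\langle\omega,F(x,\cdot)\rangle$ has Hölder norm $\mathcal O(1/\log n)$ for typical $\omega$, uniformly in $x$. The same then holds for $A_\omega$, which gives (S).

*Finite $\mathcal X$, or $s\le1$.* Take $F(x,z)=a_nf(x)\Psi(z)$. Then $H\preceq\sum_i\Psi(Z_i)\Psi(Z_i)^\top$ and
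$$S(\mathbf x)-S(\mathbf X)=2a_n\sum_{i:f(x_i)\ne f(X_i)}f(x_i)\Psi(Z_i).$$
Lemma 3 gives both claims.

*Infinite $\mathcal X$ and $s>1$.* Here, $b_0>4/(d+2)$. Split each level set of $f$ into $n^3$ nonempty measurable classes, and let $\mu$ give all classes equal mass. Let $F(x,z)$ have one block of length $d+1$ per class. The block for the class of $x$ is $a_n(1,z)$, and all other blocks vanish.

For typical $\omega$, every class has conditional probability $\mathcal O(n^{-3})$, so $\|H\|_{\rm op}=\mathcal O(n^{-2})$. For all $\omega$, we have $\|H\|_{\rm op}\le Cn$. This bounds its mean.

With probability tending to one, the $X_i$ lie in distinct classes. Suppose $f(x_i)\ne f(X_i)$, and consider the block of $S(\mathbf x)-S(\mathbf X)$ for the class of $X_i$. If the number of entries of $\mathbf x$ in this class is not one, the block has norm at least $a_n$. Otherwise, its norm is $a_n\|Z_j-Z_i\|_2$ for some $j\ne i$.

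Put $t=n^{2\eta'}m^{-1/2}$. For small $\eta'$, we have $t\le1$, and the expected number of indices with a neighbor within distance $t$ is at most $n^2(2t)^d=o(m)$. With probability tending to one, every far $\mathbf x$ therefore has at least $m/2$ blocks of norm at least $a_nt$. This gives (7). □

### C.3 From Power to Size

Let $P_\omega$ have the above law of $(X,Z)$, with $Y\in\{\pm1\}$ and $\mathbb E[Y\mid X,Z]=\delta f(X)$, where $\delta=C_0n^{-b/2}$. For typical $\omega$ and a large constant $C_0$,
$$\operatorname{Cov}(f(X),Y\mid Z)=\delta\operatorname{Var}(f(X)\mid Z)\ge2n^{-b/2}.$$
Pinsker's inequality gives $I(z)\ge n^{-b}$. Also, $\varphi\le(1+\delta)/(1-\delta)$, so (R) holds.

Fix a scheme and $\alpha$. For typical $\omega$, choose a statistic $T_\omega$ whose power under $P_\omega$ is within $1/n$ of the supremum. The map $\omega\mapsto P_\omega^n$ is continuous in total variation, and the typical set is compact. Hence, $T_\omega$ can be chosen constant on the pieces of a finite measurable partition. Choose a constant statistic for the other $\omega$. After a strictly increasing transformation, all $T_\omega$ take values in $(0,1)$.

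We construct a statistic that ignores $\mathbf Y$ and rejects almost as often as $T_\omega$.

**Step 1: Recognizing far copies.** For every $\mathbf x$, define the posterior density
$$\varpi(\omega\mid\mathbf x)\propto\exp\Big(-\|\omega\|_2^2/2+\langle\omega,S(\mathbf x)\rangle-\sum_iA_\omega(Z_i)\Big).$$
Let $\mathbf X'$ be one of the copies. Given $(\mathbf X,\mathbf Z,\mathbf X')$, the density of $\omega$ is $\varpi(\cdot\mid\mathbf X)$, since the scheme sees only $(\mathbf X,\mathbf Z)$. Put
$$\Delta=\log\varpi(\omega\mid\mathbf X')-\log\varpi(\omega\mid\mathbf X).$$
Then $\mathbb Ee^\Delta=1$. Moreover, $\Delta$ is affine in $\omega$ with gradient $S(\mathbf X')-S(\mathbf X)$.

We bound its concentration through Fisher information, as in van Trees arguments [7]. For a unit vector $u$, the posterior density of $\langle u,\omega\rangle$ is at most
$$\int|\partial_u\varpi|\le\Big(\int\frac{(\partial_u\varpi)^2}{\varpi}\Big)^{1/2}=\Big(\int(1+u^\top Hu)\,\varpi\Big)^{1/2}\le\Big(\int(1+\|H\|_{\rm op})\,\varpi\Big)^{1/2}.$$
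The equality follows by integration by parts, which the Gaussian tails justify. The final bound does not depend on $u$.

Take $w=\log n$. Lemma 4 and Jensen's inequality give
$$\mathbb P(\mathbf X'\text{ far},\ |\Delta|\le w)\le Cwn^{-\eta'}\sqrt{\log n}+o(1)=o(1).$$
Also, $\mathbb P(\Delta>w)\le e^{-w}$.

Let $U$ be an independent uniform variable on $[0,1]$, and put
$$\mathsf b(\mathbf x)=\lfloor w^{-1}\log\varpi(\omega\mid\mathbf x)+U\rfloor.$$
Then $\mathbb P(\mathsf b(\mathbf X')>\mathsf b(\mathbf X))\le\mathbb E\Delta_+/w\le1/w$. Further, $\Delta<-w$ implies $\mathsf b(\mathbf X')<\mathsf b(\mathbf X)$. Hence, with probability $1-o(1)$,
$$\mathsf b(\mathbf X')\le\mathsf b(\mathbf X),\quad\text{with strict inequality if }\mathbf X'\text{ is far}.\tag{8}$$

**Step 2: Simulating the response.** We use correlated sampling [8,12]. Let $Q_{\mathbf x}$ be the product law on $\{\pm1\}^n$ with means $\delta f(x_i)$. Take independent standard exponential variables $E_{\mathbf y}$ for $\mathbf y\in\{\pm1\}^n$, and put
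$$\mathbf Y(\mathbf x)=\arg\min_{\mathbf y}E_{\mathbf y}/Q_{\mathbf x}(\mathbf y).$$
Then $\mathbf Y(\mathbf x)\sim Q_{\mathbf x}$. For two such laws $Q$ and $Q'$, both minimizers equal $\mathbf y$ with probability
$$\Big(\sum_{\mathbf y'}\max\Big\{\frac{Q(\mathbf y')}{Q(\mathbf y)},\frac{Q'(\mathbf y')}{Q'(\mathbf y)}\Big\}\Big)^{-1}\ge\frac{\min(Q(\mathbf y),Q'(\mathbf y))}{1+\mathrm{TV}(Q,Q')}.$$
Summing over $\mathbf y$ shows that they differ with probability at most $2\,\mathrm{TV}(Q,Q')$.

If $\mathbf X'$ is not far, Pinsker's inequality gives $\mathrm{TV}(Q_{\mathbf X},Q_{\mathbf X'})\le C\delta\sqrt m=o(1)$. Hence, with probability $1-o(1)$,
$$\mathbf X'\text{ is far}\quad\text{or}\quad\mathbf Y(\mathbf X')=\mathbf Y(\mathbf X).\tag{9}$$

**Step 3: Comparing p-values.** Define
$$\widetilde T(\mathbf x,\mathbf y,\mathbf Z)=\mathsf b(\mathbf x)+T_\omega(\mathbf x,\mathbf Y(\mathbf x),\mathbf Z).$$
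For fixed $(\omega,U,(E_{\mathbf y}))$, this is a statistic that ignores its argument $\mathbf y$. Its p-value thus has the same law as under the null distribution with the same $P_{XZ}$ and an independent $Y$. That distribution lies in $\mathcal P_0$ for typical $\omega$. Therefore, uniformly in $a$,
$$\mathbb P(p_{\widetilde T}\le a)\le\mathsf S_n(a)+o(1).\tag{10}$$

Let $p$ be the p-value of $T_\omega$ on the data $(\mathbf X,\mathbf Y(\mathbf X),\mathbf Z)$, with the same copies. Given $\omega$, these data have law $P_\omega^n$, and the copies are generated from them by the scheme.

Suppose a copy satisfies (8) and (9), and reaches the observed value of $\widetilde T$. Then it has the same value of $\mathsf b$ as the data, so it is not far and has the same simulated response. It therefore also reaches the observed value of $T_\omega$. Consequently, $p_{\widetilde T}\le p+\theta$, where $\theta$ is the fraction of copies violating (8) or (9).

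All error bounds above are uniform over the scheme, the copy, $M$ and $\alpha$. Thus, $\mathbb E\theta\le\vartheta_n^2$ for one sequence $\vartheta_n\to0$. Markov's inequality and (10) yield
$$\mathbb E_\omega\,\mathbb P_{P_\omega}(p_{T_\omega}\le\alpha)\le\mathsf S_n(\alpha+\vartheta_n)+\vartheta_n+o(1).$$
Typical $\omega$ have probability $1-o(1)$, so some typical $\omega$ satisfies this bound up to a further $o(1)$. By the choice of $T_\omega$, the law $P_\omega$ has the property stated in Thm. 3. □
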